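# Flow Matching between Uniform Laws on Convex Bodies: Optimal Transport Only for Orthogonal Products of Homothets

Claude

*Autonomous unpublished manuscript*

## Abstract

Between Gaussians, the flow-matching map $T_1$ equals the optimal-transport map $T_{\rm OT}$ exactly when the covariances commute. We settle the same question for uniform laws on two arbitrary convex bodies $K,L\subset\mathbb R^d$. Here $T_1=T_{\rm OT}$ if and only if $K$ is an orthogonal product, possibly with one factor, and $L$ is obtained by dilating each factor and translating. No smoothness, strict convexity or symmetry is assumed. The proof has two parts. First, $T_1$ is a homeomorphism of the interiors which, in the limit, pairs boundary points sharing an outer normal. Second, a Brenier map between uniform laws on convex bodies has this property only if it is affine. The latter is a rigidity theorem for an overdetermined Monge–Ampère problem, and it uses the boundary Hölder estimate of Collins and Tong. Outside the product case, entropic couplings do not produce $T_{\rm OT}$ either. If $d\ge2$, $K$ is strictly convex and $L$ is not a homothet of $K$, neither does any finite number of reflow steps from a coupling of full support.

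## 1 Introduction

*One sentence: flow matching pairs boundary points by their normals, and optimal transport between uniform laws on convex bodies can do so only when it is affine.*

Flow matching [ABV23; Lip+23; LGL23] and optimal transport [Bre91] each select a map between two laws. For Gaussians the comparison is complete. The flow-matching map has linear part $(\Sigma_1\Sigma_0^{-1})^{1/2}$, and it is optimal exactly when $[\Sigma_0,\Sigma_1]=0$ [Noo26]; see also [Tan21; HCD25; MKW25]. Beyond Gaussians there are sufficient conditions [KM12] and counterexamples [LS22; Pie+26]. Necessary conditions are harder to obtain, because the rotation accumulated along the flow might cancel at the final time. Kim and Milman already point out this difficulty for the heat-flow map [KM12, §6].

We find a constraint that no such cancellation can remove. It yields a classification for an infinite-dimensional family of endpoints on which neither map has a closed form.

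### Contributions.

1. A classification of the pairs of convex bodies whose uniform laws satisfy $T_1=T_{\rm OT}$ (Theorem 1).
2. A boundary law: for every coupling with a positive Lipschitz density on $K\times L$, the flow-matching map is a homeomorphism of the interiors and matches normals (Proposition 1).
3. A rigidity theorem: a Brenier map between uniform laws on convex bodies that matches normals is affine (Theorem 2). This also determines when McCann's interpolation [McC97] between such laws fills the Minkowski average $(K+L)/2$.
4. For strictly convex $K$ and non-homothetic $L$, an obstruction that survives any number of reflow steps (Corollary 1).

**Earlier work and borrowed tools.** Mena, Kuchibhotla and Wasserman [MKW25] proved well-posedness of the flow for smooth densities on a common convex support. Alesker, Dar and Milman [ADM99] composed two Brenier maps to obtain a volume-preserving $\psi:K\to L$ for which $x+\psi(x)$ fills $K+L$. Theorem 1 says when a single Brenier map does this. The support of McCann's interpolation was known to be sometimes non-convex [SW16].

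Our proof works in Calabi's Hessian metric [Cal58]. Functions of $D^2\phi$ have been used as subsolutions in this metric by Kolesnikov [Kol13] and Yuan [Yua23], among others. The main new ingredient is a boundary inequality that needs neither a smooth boundary nor a bound on $D^2\phi$.

## 2 Setup

*One sentence: two bodies, two maps, and the regularity results we quote.*

A *convex body* is a compact convex set with non-empty interior. We take $d\ge2$, although Sections 4.1 and 4.3 apply also to $d=1$. Write $h_K(n)=\max_{x\in K}n\cdot x$, and let
$$N_K(x)=\{n\in S^{d-1}: n\cdot x=h_K(n)\}$$
be the set of outer unit normals at $x$. The uniform law on $K$ has mean $\bar x_K$ and covariance $\Sigma_K$.

**Schedules and couplings.** A schedule is a pair of $C^1$ functions $a,b$, positive on $(0,1)$, with $a(0)=b(1)=1$ and $a(1)=b(0)=0$. For $(X_0,X_1)\sim\pi$ put
$$X_t=aX_0+bX_1,\qquad v(z,t)=\mathbb E[\dot aX_0+\dot bX_1\mid X_t=z].$$
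Call $\pi$ *regular* if it has a strictly positive Lipschitz density on $K\times L$. The independent coupling of the uniform laws is regular. So is their entropic optimal coupling, for every positive regularisation parameter.

**The two maps.** The endpoint map of $\dot Z_t=v(Z_t,t)$ is denoted $T_1^\pi$. We write $T_1$ when $\pi$ is the independent coupling of the uniform laws. The quadratic-cost optimal map between these laws is $T_{\rm OT}=D\phi$, with $\phi$ convex.

A map $T:\operatorname{int}K\to L$ **matches normals** if
$$x_k\to x\in\partial K,\quad Tx_k\to y\quad\Longrightarrow\quad N_K(x)\cap N_L(y)\ne\emptyset .$$

**Quoted results.** Normalise $|K|=|L|$.

- **(R1)** The potential $\phi$ is smooth in $\operatorname{int}K$ with $\det D^2\phi=1$, and $T_{\rm OT}$ extends to a homeomorphism $K\to L$ [Caf92a; Caf92b].
- **(R2)** For arbitrary convex bodies, $T_{\rm OT}$ and its inverse are $\alpha$-Hölder up to the boundary for every $\alpha<1$ [CT25].
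- **(R3)** Suppose the section $\{x':\phi(x')<\phi(x)+D\phi(x)\cdot(x'-x)+h\}$ is compactly contained in $\operatorname{int}K$ and contains $B(x,\varrho)$. Then $|D^2\phi(x)|\le C_d\,h/\varrho^2$. This is Pogorelov's estimate in affine-invariant form [Fig17].

## 3 Illustration: a disc and an ellipse

*One sentence: commuting covariances no longer suffice.*

Let $K$ be the unit disc and $L=BK$ with $B=\operatorname{diag}(2,1)$. The covariances commute and $T_{\rm OT}=B$. By Proposition 1, $T_1$ extends to the circle and sends $n$ to the point of $\partial L$ with normal $n$, namely $B^2n/|Bn|$. At $n=(1,1)/\sqrt2$,
$$T_1(n)=(4,1)/\sqrt5,\qquad T_{\rm OT}(n)=(2,1)/\sqrt2 .$$

A square and its rotation by $45^\circ$ even have equal covariances. There $T_1$ collapses each open side to a vertex, whereas $T_{\rm OT}$ is a homeomorphism of the closed squares.

## 4 The convex-body case: when the two maps agree

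*One sentence: nested fibres force normal matching, and normal matching overdetermines the Monge–Ampère equation.*

### 4.1 The velocity is a barycentre

Let $\pi$ be regular. For $s>0$ and $y\in\operatorname{int}(K+sL)$, the condition $X_0+sX_1=y$ confines $X_1$ and $X_0$ to the fibres
$$L_s(y)=L\cap s^{-1}(y-K),\qquad K_s(y)=K\cap(y-sL)=y-sL_s(y).$$
Both have non-empty interior. The conditional mean $c(y,s)$ of $X_1$ is the barycentre of $L_s(y)$ for the weight $x_1\mapsto\pi(y-sx_1,x_1)$.

A perturbation of $(y,s)$ of size $\eta$ traps the new fibre between dilates of the old one, with ratios $1\pm C\eta$. Also $L_s(y)=L$ near $\operatorname{int}K\times\{0\}$. Hence $c$ is locally Lipschitz on $\{s\ge0,\ y\in\operatorname{int}(K+sL)\}$.

The substitution $s=b/a$, $Z_t=a(t)y(s(t))$ turns the flow into
$$y'(s)=c(y(s),s).\tag{1}$$
This equation does not involve the schedule. As a function of $1/s$, the curve $y/s$ solves the same equation with the two endpoints exchanged.

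### 4.2 The theorem

**Theorem 1** (Classification). *For the uniform laws on convex bodies $K,L\subset\mathbb R^d$, and any schedule, the following are equivalent.*

- (i) *There are an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_k$ with $k\ge1$, convex bodies $K_i\subset E_i$, numbers $\lambda_i>0$ and a vector $y_0$ such that $K=\sum_iK_i$ and $L=y_0+\sum_i\lambda_iK_i$.*
- (ii) *$T_1=T_{\rm OT}$.*
- (iii) *$T_1^\pi=T_{\rm OT}$ for some regular coupling $\pi$.*
- (iv) *$T_{\rm OT}$ matches normals.*
- (v) *$\{x+T_{\rm OT}x:x\in K\}=K+L$.*
- (vi) *$T_1$ is affine and $[\Sigma_K,\Sigma_L]=0$.*

*In that case $T_1x=\bar x_L+\Sigma_L^{1/2}\Sigma_K^{-1/2}(x-\bar x_K)$.*

The substantial implication is (iv)$\Rightarrow$(i). It rests on the following result, proved in Sections 4.5–4.8.

**Theorem 2** (Rigidity). *If the Brenier map between the uniform laws on two convex bodies matches normals, then it is affine.*

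### 4.3 Keystone: flow matching matches normals

Use the linear schedule $a=1-t$, $b=t$. For a unit vector $n$ define the slack
$$\ell_t(z)=(1-t)h_K(n)+th_L(n)-n\cdot z .$$

**Lemma 1** (Slack inequality). *Let $Z$ be an absolutely continuous curve on $[0,1]$. Suppose that for a.e. $t$ there are $x_0\in K$ and $x_1\in L$ with $Z_t=(1-t)x_0+tx_1$ and $\dot Z_t=x_1-x_0$. Then*
$$\max\{\ell_0(Z_0),\ell_1(Z_1)\}\le2\,\ell_{1/2}(Z_{1/2}).$$

*Proof.* Put $\ell=\ell_t(Z_t)$. Then $\ell=(1-t)\ell_0(x_0)+t\ell_1(x_1)$ and $\dot\ell=\ell_1(x_1)-\ell_0(x_0)$, and both endpoint slacks are non-negative. Thus $-\ell/(1-t)\le\dot\ell\le\ell/t$. So $\ell/(1-t)$ is non-decreasing and $\ell/t$ is non-increasing. $\square$

Trajectories of $v$ satisfy the hypothesis, with $x_0,x_1$ the conditional means.

**Proposition 1** (Boundary law). *For regular $\pi$, the map $T_1^\pi:\operatorname{int}K\to\operatorname{int}L$ is a schedule-independent, locally bi-Lipschitz homeomorphism. It transports the first marginal of $\pi$ to the second, and it matches normals.*

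*Proof. Idea: the fibres along a trajectory are nested.* Take a solution of (1) through an interior point at $s_0>0$. Since $y'\in L$, the sets $y(s)-sL$ increase with $s$. Hence $K_s(y(s))$ increases. Exchanging the endpoints shows that $L_s(y(s))$ decreases.

On every compact interval of $(0,\infty)$, both fibres therefore contain balls of a fixed radius. So $y(s)$ stays away from $\partial(K+sL)$, and the solution exists for all $s>0$. It has a limit $x\in K$ as $s\downarrow0$, and $y(s)-x\in sL$.

Suppose that $x\in\partial K$, and take $n\in N_K(x)$. Then $f(s)=(h_K(n)-n\cdot y(s))/s$ is bounded, while
$$f'(s)=-s^{-2}\,\mathbb E\big[h_K(n)-n\cdot X_0\mid X_0+sX_1=y(s)\big].$$
For $s\le s_0$, the fibre $K_s(y(s))$ contains a ball of radius $c_1s$. The centroid of a convex body lies at least $1/(d+1)$ of the corresponding width from each supporting hyperplane, and $\pi$ is bounded above and below. Hence $f'(s)\le-c_2/s$, contradicting boundedness. Thus $x\in\operatorname{int}K$.

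It follows that $x\mapsto y(1)$ is a locally bi-Lipschitz bijection $\operatorname{int}K\to\operatorname{int}(K+L)$. It carries the law of $X_0$ to that of $X_0+X_1$, by uniqueness for the continuity equation with a locally Lipschitz field and a complete flow. The same holds from the other endpoint, and composition gives $T_1^\pi$.

Finally, let $x_k\to x\in\partial K$. Homeomorphisms are proper, so the corresponding points $Z_{1/2}=y(1)/2$ approach $\partial\frac12(K+L)$. Their slacks therefore tend to zero in suitable directions $n_k$. By Lemma 1, so do the slacks of $x_k$ and $T_1^\pi x_k$. Any limit point of $(n_k)$ is the required common normal. $\square$

### 4.4 Forward direction, and the affine case

**Lemma 2** (Products of homothets). *Condition (i) implies (ii), (vi) and the closed form in Theorem 1.*

*Proof. Idea: the flow from a body to itself retraces its steps.* If $L=K$, the linear schedule gives $v(\cdot,1-t)=-v(\cdot,t)$. Hence $Z_{1-t}=Z_t$ and $T_1=\mathrm{id}$.

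Replacing $L$ by $y_0+\lambda L$ replaces a solution of (1) by $y(\lambda s)+sy_0$, and so replaces $T_1$ by $y_0+\lambda T_1$. Under (i) the equation decouples over the $E_i$. Thus $T_1=y_0+\bigoplus_i\lambda_iI_{E_i}$, which is the gradient of a convex function. The covariances are block diagonal, with blocks in the ratios $\lambda_i^2$. $\square$

**Lemma 3** (Affine maps). *Suppose an affine bijection $K\to L$ with linear part $A$ matches normals. Then $A$ is diagonalisable with positive eigenvalues, and $K$ is a sum of convex bodies in its eigenspaces. These eigenspaces are orthogonal if and only if $[\Sigma_K,\Sigma_L]=0$.*

*Proof.* If $x\in\partial K$ has a unique normal $n$, its image has a unique normal, positively proportional to $A^{-\top}n$. So $A^\top n=\lambda n$ with $\lambda>0$.

The body $K$ is the intersection of its supporting half-spaces at such points [Roc70, Thm 18.8]. These normals therefore span $\mathbb R^d$, and $A$ is diagonalisable with positive eigenvalues. Each of the half-spaces constrains the component in only one eigenspace of $A$, so $K$ splits.

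The components of $X_0$ are then independent. This gives $A\Sigma_K=\Sigma_KA^\top$, whence $A^2=\Sigma_L\Sigma_K^{-1}$. The eigenspaces are orthogonal exactly when this matrix is symmetric. $\square$

### 4.5 Rigidity: preparations

Until the end of the proof of Theorem 2, assume that $T=T_{\rm OT}$ matches normals. After dilating $L$, assume $|K|=|L|$. Put $\Omega=\operatorname{int}K$, $A=D^2\phi$ and $d_K=\operatorname{dist}(\cdot,\partial K)$.

*Remark 1* (The sign to look for). Suppose everything is smooth up to the boundary. Then $An=\lambda_nn$ there. Differentiating this relation and $\det A=1$ gives
$$\partial_n\operatorname{tr}A=-\sum_i\kappa_i(\lambda_n-\lambda_i)^2/\lambda_i\le0,$$
where $\kappa_i$ is the normal curvature in the $i$-th tangential eigendirection of $A$. But $\operatorname{tr}A$ is a subsolution of the linearised equation, so it is constant. This remark only motivates the proof. For general bodies, none of these boundary derivatives is known to exist.

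For small $r$, let $\{x_j\}$ be a maximal $r$-separated subset of $\partial K$, and set
$$\theta_j=r+\operatorname{diam}\bigcup\{N_K(x):x\in\partial K\cap B(x_j,20r)\}.$$

**Lemma 4** (Convexity estimates).

- (a) *$N_K(x)=N_L(Tx)=:N(x)$ for all $x\in\partial K$.*
- (b) *For $\lambda>0$, the map $x\mapsto\lambda x+Tx$ is a homeomorphism of $K$ onto $\lambda K+L$.*
- (c) *$|A|+|A^{-1}|\le C_\eta d_K^{-\eta}$ for every $\eta>0$.*
- (d) *$\sum_j\theta_j\le Cr^{2-d}$. This holds for every convex body.*

*Proof.* Place the origin inside $K$, and let $f$ be the gauge of $K$. The unit normals of $K$ are the normalised subgradients of $f$.

(a) Where the normal of $K$ is unique, it belongs to $N_L(Tx)$. Every normal cone is generated by limits of such normals [Roc70, Thm 25.6]. By continuity of $T$, we get $N_K(x)\subset N_L(Tx)$. Now exchange $K$ and $L$.

(b) The map is continuous, and injective by monotonicity of $T$. It sends interior to interior and, by (a), boundary to boundary. So the image of $\Omega$ is both open and closed in $\operatorname{int}(\lambda K+L)$.

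(c) Fix $\alpha<1$. Let $\varrho=d_K(x)$ and $\psi(x')=\phi(x')-\phi(x)-Tx\cdot(x'-x)$. By (R2), $\psi(x')\le C|x'-x|^{1+\alpha}$ and $L\supset B(Tx,c\varrho^{1/\alpha})$.

For $|x'-x|=\varrho/2$, use $\phi(x')\ge x'\cdot y-\phi^*(y)$ at
$$y=Tx+c_1\varrho^{1/\alpha}\frac{x'-x}{|x'-x|},$$
with $c_1$ small. Since $\phi^*\in C^{1,\alpha}(L)$, this gives $\psi(x')\ge h:=c_2\varrho^{1+1/\alpha}$.

The section of height $h$ thus lies in $B(x,\varrho/2)$ and contains $B(x,c_3\varrho^{1/\alpha})$. By (R3), $|A|\le C\varrho^{1-1/\alpha}$. Finally, $|A^{-1}|\le|A|^{d-1}$.

(d) For a convex function $g$, one has $\sup_{B_\varrho}|Dg|\le C\varrho^{-d-1}\int_{B_{2\varrho}}|g|$ [EG15, §6.3]. Apply this to $f$ minus an affine function. Poincaré's inequality, used twice, and $|D^2f|\le\Delta f$ give
$$\theta_j\le r+Cr^{1-d}\,\Delta f\big(B(x_j,40r)\big).$$
These balls have bounded overlap and lie in $\{|f-1|\le Cr\}$. By homogeneity, the measure $\Delta f$ gives that set mass $O(r)$. $\square$

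**The Hessian metric.** Equip $\Omega$ with $\langle\xi,\xi'\rangle=\xi\cdot A\xi'$. The symbols $\|\cdot\|$, $\nabla$ and $\operatorname{div}$ refer to this metric, while $|\cdot|$ and $D$ remain Euclidean. The volume measure is $dx$.

The Christoffel endomorphisms are $\Gamma_\xi=\frac12A^{-1}\partial_\xi A$. We identify $\Gamma$ with the symmetric tensor $\frac12D^3\phi$. It is trace-free because $\det A=1$. The coordinate formula for $\nabla\Gamma$ is symmetric in all four indices, so $\operatorname{div}\Gamma=0$.

Regard $A$ as a self-adjoint endomorphism, and put $S=\frac12\log A$ and $\Theta_\tau=\tanh(S-\tau)$. For constant $n\in\mathbb R^d$ and $\tau\in\mathbb R$, direct differentiation gives
$$\begin{aligned}
\nabla_\xi n&=\Gamma_\xi n,&\nabla_\xi(A^{-1}n)&=-\Gamma_\xi A^{-1}n,\\
\nabla_\xi A&=\Gamma_\xi A+A\Gamma_\xi,\qquad&\nabla_\xi\Theta_\tau&=\Gamma_\xi-\Theta_\tau\Gamma_\xi\Theta_\tau .
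\end{aligned}\tag{2}$$
For the last identity, write $\Theta_\tau=I-2e^{2\tau}(A+e^{2\tau})^{-1}$.

Let $s_i$ be the eigenvalues of $S$. Define
$$w=\sum_{i<j}\log\cosh(s_i-s_j),\qquad\omega(\tau)=\sum_j\tanh(\tau-s_j),\qquad W=\omega(S).$$
In the next lemma and in Section 4.6, all constants depend only on $d$.

**Lemma 5** (A subsolution). *We have $\nabla_\xi w=\operatorname{tr}(W\Gamma_\xi)$ and $\|\nabla w\|+\|\nabla W\|\le C\|\Gamma\|$. For some $\gamma>0$, the weight $\rho=e^{-\gamma w}\in(0,1]$ satisfies*
$$\operatorname{div}(\rho\nabla w)\ge c\rho\|\Gamma\|^2 .$$

*Proof. Idea: the off-diagonal entries of a symmetric trace-free cubic form control all its entries.* Put $\mathbf S=S\otimes I-I\otimes S$. Then $w=\frac12\operatorname{tr}\log\cosh\mathbf S$ is smooth. Since $\partial w/\partial s_i=\omega(s_i)$, (2) gives the formula for $\nabla w$.

The operator $W$ is the partial trace of $\tanh\mathbf S$ over the second factor. The last two identities in (2) hold with $A\otimes A^{-1}$ and $\Gamma_\xi\otimes I-I\otimes\Gamma_\xi$ in place of $A$ and $\Gamma_\xi$. So in an orthonormal eigenframe, with $t_{ij}=\tanh(s_i-s_j)$,
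$$(\nabla_kW)_{ij}=\sum_l(1-t_{il}t_{jl})\big(\Gamma_{ijk}-\mathbf 1_{i=j}\Gamma_{llk}\big).$$
This bounds $\nabla W$. Using $\operatorname{div}\Gamma=0$, we obtain
$$\operatorname{div}\nabla w=\sum_{i\ne j}\sum_{k,l}(1-t_{il}t_{jl})\Gamma_{ijk}^2+\sum_{i<l}\sum_k(1-t_{il}^2)(\Gamma_{iik}-\Gamma_{llk})^2 .$$
All terms are non-negative, and those in the first sum with $l\in\{i,j\}$ contribute $2\sum_{i\ne j}\sum_k\Gamma_{ijk}^2$. This is at least $c\|\Gamma\|^2$, by symmetry of $\Gamma$ and because $\Gamma_{iii}=-\sum_{j\ne i}\Gamma_{jji}$. Now choose $\gamma$ small. $\square$

### 4.6 A boundary inequality with dimensional constants

For a unit vector $n$ define on $\Omega$
$$p_n=h_K(n)-n\cdot x,\qquad q_n=h_L(n)-n\cdot Tx,$$
$$\delta_n=\sqrt{p_nq_n},\qquad\beta_n=\tfrac12\log(q_n/p_n).$$
The function $\delta=\min_n\delta_n$ will serve as a distance to the boundary. It is continuous on $K$, locally Lipschitz in $\Omega$, and vanishes exactly on $\partial K$.

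Put $u_n=-A^{-1/2}n$, so that $\langle u_n,u_{n'}\rangle=n\cdot n'$. Since $\nabla p_n=-A^{-1}n$ and $\nabla q_n=-n$,
$$V_n:=\nabla\delta_n=\cosh(S-\beta_n)u_n,\qquad M_n:=\delta_n\nabla\beta_n=\sinh(S-\beta_n)u_n .$$
Thus $M_n=\Theta_{\beta_n}V_n$ and $\|V_n\|^2=1+\|M_n\|^2$. Write $\mu_n=\|M_n\|/\|V_n\|$. From (2),
$$\nabla_\xi V_n=\Gamma_\xi M_n-\delta_n^{-1}\langle M_n,\xi\rangle M_n.\tag{3}$$

Wherever $\delta$ is differentiable, every minimising $n$ has $V_n=\nabla\delta$. Hence the **defect**
$$m=(\|\nabla\delta\|^2-1)^{1/2}$$
equals $\|M_n\|$ for every such $n$.

**Lemma 6** (A flux field). *There is a fibre-preserving map $J$ of the tangent bundle of $\Omega$, smooth off the zero section, such that $J_n=J(V_n)$ satisfies:*

- (a) *$\|J_n\|\le C_0\|M_n\|$ and $0\le\langle J_n,V_n\rangle\le C_0\|M_n\|^2$;*
- (b) *$\operatorname{div}J_n\le\langle\nabla w,V_n\rangle+C_0\|M_n\|\|\Gamma\|+C_0\|M_n\|^2/\delta_n$;*
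- (c) *if $n\cdot n'\ge\frac12$, then $\langle J_n-J_{n'},V_n-V_{n'}\rangle\ge-C_0(\mu_n^2+\mu_{n'}^2)\|V_n-V_{n'}\|^2$.*

*Proof. Idea: centre the spectrum of $S$ at the value that best fits the given direction.* For $\xi\ne0$, let $\tau(\xi)$ be the unique root of $\langle\Theta_\tau\xi,\xi\rangle=0$. Put
$$\Theta=\Theta_{\tau(\xi)},\qquad\nu(\xi)=\|\Theta\xi\|/\|\xi\|,\qquad U=W-\omega(\tau)I=W+(\operatorname{tr}\Theta)I .$$
At the root, the $\tau$-derivative of $\langle\Theta_\tau\xi,\xi\rangle$ is $-(1-\nu^2)\|\xi\|^2$. In particular $\tau$ is smooth.

We use the identity $\tanh\alpha-\tanh\alpha'=\tanh(\alpha-\alpha')(1-\tanh\alpha\tanh\alpha')$ twice. First, it gives $U=G\Theta$, where $G$ is a function of $S$ with $0\le G\le2d$. Second, for any real $\beta$,
$$\Theta_\beta-\Theta=\tanh(\tau-\beta)(I-\Theta_\beta\Theta).$$
Evaluating this as a quadratic form at $\xi$ gives $|\tanh(\tau-\beta)|\le2\|\Theta_\beta\xi\|/\|\xi\|$. Applying it to $\xi$ then gives
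$$\|\Theta\xi\|\le5\|\Theta_\beta\xi\|\qquad\text{for all }\beta.\tag{4}$$

Fix a smooth $\vartheta:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. Define
$$J(\xi)=\vartheta(\nu^2)\,U\Theta\xi=\vartheta(\nu^2)\,G\Theta^2\xi,\qquad J(0)=0.$$
Part (a) follows from (4) with $\beta=\beta_n$.

*Step 1 (derivative in the fibre).* Where $\nu^2\le\frac12$, implicit differentiation gives $\|D_\xi\tau\|\le4\nu/\|\xi\|$. Moreover $\|\partial_\tau(U\Theta)\xi\|\le3d\,\nu\|\xi\|$. It follows that $\|D_\xi J\|\le C$, so $J$ is $C$-Lipschitz in each fibre.

Where $\nu^2<\frac14$, we have $D_\xi J=G\Theta^2+O(\nu^2)$. Elsewhere we use the Lipschitz bound. In both cases,
$$\langle (D_\xi J)\xi',\xi'\rangle\ge-C\nu(\xi)^2\|\xi'\|^2.\tag{5}$$

*Step 2 (proof of (b)).* The variation of $V_n$ contributes at most $C\|\nabla V_n\|$ to $\operatorname{div}J_n$. By (3), this is an allowed error. It remains to differentiate $J(\xi)$ when $\xi$ is parallel at the point considered.

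Where $\nu^2\le\frac12$, (2) and Lemma 5 bound the derivatives of $\tau$, $\Theta$, $U$ and $\nu^2$ by $C\|\Gamma\|$. If $\nu^2<\frac14$, then
$$\begin{aligned}
\nabla_kJ&=(\nabla_kU)\Theta\xi+U\big(\Gamma_k-\Theta\Gamma_k\Theta-(I-\Theta^2)\nabla_k\tau\big)\xi\\
&=U\Gamma_k\xi+O(\|\Gamma\|\|\Theta\xi\|).
\end{aligned}$$
Since $\Gamma$ is symmetric and trace-free, the leading term has trace
$$\operatorname{tr}(U\Gamma_\xi)=\operatorname{tr}(W\Gamma_\xi)=\nabla_\xi w.$$
If $\nu^2\ge\frac14$, both $\operatorname{div}J$ and $\nabla_\xi w$ are $O(\|\Gamma\|\|\xi\|)=O(\|\Gamma\|\|\Theta\xi\|)$. Now apply (4).

*Step 3 (proof of (c)).* If $\max(\mu_n,\mu_{n'})\ge\frac1{10}$, the Lipschitz bound suffices. Otherwise $\|V_n-u_n\|\le\|M_n\|<\frac19$, and likewise for $n'$. Then $\langle V_n,V_{n'}\rangle>0$, so every $\xi\in[V_n,V_{n'}]$ has $\|\xi\|^2\ge\frac12$.

The identity
$$\langle M_n,V_{n'}\rangle-\langle V_n,M_{n'}\rangle=(n\cdot n')\sinh(\beta_{n'}-\beta_n)$$
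gives $|\beta_n-\beta_{n'}|\le C(\mu_n+\mu_{n'})$. By (4) with $\beta=\beta_n$, we get $\nu(\xi)\le C(\mu_n+\mu_{n'})$ on the whole segment. Integrate (5) along it. $\square$

Let $\mathcal U\subset\Omega$ be the open set on which any two minimisers of $n\mapsto\delta_n$ satisfy $n\cdot n'>\frac12$.

**Lemma 7** (Gluing over all normals). *The field $F=J(\nabla\delta)+4C_0(1-\|\nabla\delta\|^{-2})\nabla\delta$ satisfies*
$$\|F\|\le5C_0m,\qquad4C_0m^2\le\langle F,\nabla\delta\rangle\le5C_0m^2 .$$
*In the sense of distributions on $\mathcal U$,*
$$\operatorname{div}F\le\langle\nabla w,\nabla\delta\rangle+9C_0m\|\Gamma\|+C_0m^2/\delta.\tag{6}$$

*Proof. Idea: once the field is monotone, a change of minimising normal contributes with a favourable sig.* Put $H_n=\mu_n^2V_n$, and recall that $\mu_n^2=1-\|V_n\|^{-2}$. Then $\|H_n\|\le\|M_n\|$ and $\langle H_n,V_n\rangle=\|M_n\|^2$. With Lemma 6(a), this gives the pointwise bounds.

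By (3), dropping the index,
$$\operatorname{div}H=-\frac{\mu^2\|M\|^2}{\delta}+\frac2{\|V\|^4}\Big(\Gamma(V,V,M)-\frac{\langle M,V\rangle^2}{\delta}\Big)\le2\|\Gamma\|\|M\|.$$
Since $\mu^2$ increases with $\|V\|$, we also have
$$\langle H_n-H_{n'},V_n-V_{n'}\rangle\ge\tfrac12(\mu_n^2+\mu_{n'}^2)\|V_n-V_{n'}\|^2 .$$
So $F_n=J_n+4C_0H_n$ satisfies (6) with $\delta_n$ and $\|M_n\|$ in place of $\delta$ and $m$. Also $\langle F_n-F_{n'},V_n-V_{n'}\rangle\ge0$ whenever $n\cdot n'\ge\frac12$.

Let $\mathbb E_k$ denote averaging over independent $n,n'\in S^{d-1}$, each with density proportional to $e^{-k\delta_n(x)}$. Then
$$\operatorname{div}\mathbb E_kF_n=\mathbb E_k\operatorname{div}F_n-\tfrac k2\,\mathbb E_k\langle F_n-F_{n'},V_n-V_{n'}\rangle .$$
On a compact subset of $\mathcal U$, pairs with $n\cdot n'\le\frac12$ have $\max(\delta_n,\delta_{n'})\ge\delta+\eta$ for some $\eta>0$. Their probability is therefore exponentially small in $k$. All other pairs contribute non-positively to the last term.

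As $k\to\infty$ the averages concentrate on the minimisers. Dominated convergence gives (6). $\square$

### 4.7 The defect is small near the boundary

**Lemma 8** (Defect estimate). *For every $\sigma>0$, as $\varepsilon\downarrow0$,*
$$\int_{\{\varepsilon\le\delta\le2\varepsilon\}}m^2\,dx=o(\varepsilon^{2-\sigma}).$$

*Proof. Idea: reflect $T$ across the boundary, mollify, and test the linearised equation.* Use the points $x_j$ and numbers $\theta_j$ at scale $r$. Write $f\lessapprox g$ if $f\le C_\eta r^{-\eta}g$ for every $\eta>0$, uniformly in $r$ and $j$. By (R2) and Lemma 4(c),
$$|Tx-Tx'|\lessapprox|x-x'|+r^2,\qquad|A|+|A^{-1}|\lessapprox1\ \text{ where }d_K\ge r^2 .$$

*Step 1 (reflection).* Let $P$ be the nearest-point projection onto $K$. For $x\notin K$, put $n=(x-Px)/|x-Px|$. Define $\tilde Tx$ as the reflection of $T(P(2Px-x))$ in the hyperplane $\{n\cdot y=h_L(n)\}$. By Lemma 4(a), this reflection fixes $TPx$. On $K$, set $\tilde T=T$. Both $P$ and $2P-\mathrm{id}$ are $1$-Lipschitz, so $|\tilde T-Tx_j|\lessapprox r$ on $B(x_j,13r)$.

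Let $T_r=\tilde T*\varphi_r$, where $\varphi_r$ is a rescaled radial mollifier, supported in $B(0,6r)$ and at least $cr^{-d}$ on $B(0,4r)$. We claim that, for each $j$,
$$|DT_r-A_j^\flat*\varphi_r|\lessapprox\theta_j\quad\text{on }K\cap B(x_j,7r),\tag{7}$$
$$|n\cdot(T_rx-Tx)|\lessapprox\theta_jr\quad\text{for }x\in\partial K\cap B(x_j,7r),\ n\in N(x).\tag{8}$$
Here $A_j^\flat$ is a field of positive-definite matrices with determinant one and $|A_j^\flat|\lessapprox1$.

Call $j$ *flat* if $\theta_j\le\theta_*$, a small constant depending on $K$. For non-flat $j$ the claims are immediate, with $A_j^\flat=I$.

For flat $j$, translate so that $x_j=0=Tx_j$. Pick $e\in N(0)$, write $\theta=\theta_j$, and let $R$ be the reflection in $e^\perp$. For $x\in\partial K\cap B_{20r}$ and $n\in N(x)$, Lemma 4(a) gives $e\cdot x\le0\le n\cdot x$ and $e\cdot Tx\le0\le n\cdot Tx$. Since $|n-e|\le\theta$,
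$$|e\cdot x|,\ |h_K(n)|\le20\theta r,\qquad|e\cdot Tx|,\ |h_L(n)|\lessapprox\theta r.\tag{9}$$
The connected set $B_{20r}\cap\{e\cdot x<-20\theta r\}$ therefore misses $\partial K$. For small $\theta_*$ it lies in $K$, because $K\cap B_r$ contains a ball of radius $cr$. In particular, each point of $B_{15r}$ with $|e\cdot x|\le21\theta r$ is within $C\theta r$ of $\partial K$.

On $B_{13r}$ define
$$T^\flat x=\begin{cases}T(x-21\theta re),&e\cdot x<0,\\ RT^\flat Rx,&e\cdot x>0.\end{cases}$$
Let $A_j^\flat$ be its derivative off $e^\perp$. Only points with $d_K\ge\theta r\ge r^2$ are used, so $A_j^\flat$ has the stated properties. By (9), the jump of $T^\flat$ across $e^\perp$ is $\lessapprox\theta r$.

We also have $|\tilde T-T^\flat|\lessapprox\theta r$ on $B_{13r}$. There are three regions to check.

- Below the slab $\{|e\cdot x|\le20\theta r\}$, this is the modulus of continuity of $T$.
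- In the slab, both maps are within $\lessapprox\theta r$ of the value of $T$ at a nearest boundary point.
- Above the slab, $Rx\in K$, and (9) gives $|P(2Px-x)-Rx|\le C\theta r$. By (9) again, the reflection defining $\tilde Tx$ differs from $R$ by $\lessapprox\theta r$ on vectors of size $\lessapprox r$.

This bound and the jump bound give (7). The function $e\cdot(T^\flat*\varphi_r)$ is odd under $R$ and has gradient $\lessapprox1$. Together with (9), this gives (8).

*Step 2 (a global estimate).* Put $\mathcal D=\operatorname{tr}(A^{-1}DT_r)-d$. The map $T_r\circ T^{-1}$ is continuous and belongs to $W^{1,1}(\operatorname{int}L)$. The change of variables $y=Tx$ and the divergence theorem give
$$\int_K\mathcal D\,dx=\int_{\partial L}n\cdot(T_rT^{-1}y-y)\,dS(y).$$
Each set $T(\partial K\cap B(x_j,2r))$ lies on a convex surface and has diameter $\lessapprox r$, so its area is $\lessapprox r^{d-1}$. By (8) and Lemma 4(d), $|\int_K\mathcal D|\lessapprox r^2$.

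Let $A,A'$ be positive definite with determinant one, and let $\lambda_i$ be the eigenvalues of $A^{-1}A'$. Then
$$\operatorname{tr}(A^{-1}A')-d=\sum_i(\lambda_i-1-\log\lambda_i)\ge0.\tag{10}$$
If $|A|,|A'|\lessapprox1$, then $|A-A'|^2\lessapprox\operatorname{tr}(A^{-1}A')-d$.

Thus $\mathcal D\ge0$ where $d_K>6r$. On $K\cap B(x_j,7r)$, (7) bounds the negative part of $\mathcal D$ by $\lessapprox\theta_j|A^{-1}|$. By Lemma 4(c), the integral of $|A^{-1}|$ over that convex set is $\lessapprox r^d$. Summing over $j$,
$$\int_K|\mathcal D|\lessapprox r^2.\tag{11}$$

For flat $j$, let $A_j$ be the mean of $A_j^\flat$ over $B(x_j,2r)$. It commutes with $R$, so $A_je=\lambda_je$ for some $\lambda_j\lessapprox1$. From (7), (10) and Jensen's inequality,
$$|A-A_j|^2\lessapprox|\mathcal D|+\theta_j\qquad\text{on }K\cap B(x_j,2r)\cap\{d_K\ge r^2\}.\tag{12}$$

*Step 3 (the minimising normal).* Fix $0<\kappa<\frac14$ and take $r=\varepsilon^{1-\kappa}$. Let $x$ be a point of differentiability of $\delta$ with $\varepsilon\le\delta(x)\le2\varepsilon$. Let $n$ be a minimiser at $x$, and put $\lambda=q_n/p_n$.

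Write $d_L=\operatorname{dist}(Tx,\partial L)$. By (R2), $\log d_L/\log d_K\to1$. Also $d_Kd_L\le\delta^2\le C_\alpha d_K^{1+\alpha}$ for every $\alpha<1$. Since $p_n\ge d_K$, $q_n\ge d_L$ and $p_nq_n=\delta^2$, all of $d_K,d_L,p_n,q_n$ equal $\varepsilon^{1+o(1)}$, uniformly. So for small $\varepsilon$,
$$r^2<d_K\le p_n\le r/20,\qquad\lambda^{\pm1}\lessapprox1 .$$

For every $n'$ we have $\lambda p_{n'}+q_{n'}\ge2\sqrt\lambda\,\delta=2\lambda p_n$, with equality at $n'=n$. Hence the ball of radius $2\lambda p_n$ about $\lambda x+Tx$ lies in $\lambda K+L$ and touches its boundary in direction $n$.

By Lemma 4(b), the contact point is $\lambda x'+Tx'$ for some $x'$ with $n\in N(x')$. Monotonicity of $T$ gives $|x'-x|\le2p_n$. Choose $j$ with $|x'-x_j|\le r$, so that $|x-x_j|\le1.1r$.

Since $M_n=-\frac12\lambda^{-1/2}A^{-1}(An-\lambda n)$, we have $m\lessapprox|An-\lambda n|$. If $j$ is not flat, this gives $m^2\lessapprox\theta_j$. If $j$ is flat, it gives
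$$m\lessapprox|A-A_j|+|\lambda-\lambda_j|+\theta_j .$$

To bound $\lambda-\lambda_j$, use the coordinates of Step 1. By (9),
$$|p_n+e\cdot x|\le C\theta_jr,\qquad|q_n+e\cdot Tx|\lessapprox\theta_jr .$$
Move from $x$ in direction $e$ to the first point $x''$ with $d_K=r^2$. The segment has length at most $-e\cdot x\le r/2$. By (9), $|e\cdot x''|+|e\cdot Tx''|\lessapprox\theta_jr$. Integrating $e\cdot(A-A_j)e$ along the segment yields
$$p_n|\lambda-\lambda_j|\lessapprox\theta_jr+\int_{[x,x'']}|A-A_j|.$$

Apply Cauchy–Schwarz on the segments and Fubini's theorem on lines parallel to $e$. Then (12), (11) and Lemma 4(d) give
$$\int_{\{\varepsilon\le\delta\le2\varepsilon\}}m^2\lessapprox\frac{r^2}{\varepsilon^2}\sum_j\Big(\theta_jr^d+\int_{K\cap B(x_j,2r)}|\mathcal D|\Big)\lessapprox\frac{r^4}{\varepsilon^2}=\varepsilon^{2-4\kappa}.$$
Choose $4\kappa<\sigma$. $\square$

### 4.8 The converse

*Proof of Theorem 2. Idea: test the subsolution against a small power of $\delta$, and remove the sharp corners by capacity.*

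*Step 1 (corners).* Let $\mathcal E$ be the compact set of points of $\partial(K+L)$ that have two unit normals with $n\cdot n'\le\frac12$. By Lemma 4(d), applied to $K+L$, the $r$-neighbourhood of $\mathcal E$ has volume $O(r^2)$.

Let $\bar\zeta_\eta$ equal $0$ within distance $\eta^2$ of $\mathcal E$ and $1$ beyond distance $\eta$, and interpolate linearly in the logarithm of the distance. If $\mathcal E$ is empty, take $\bar\zeta_\eta=1$. Put $\zeta(x)=\bar\zeta_\eta(x+Tx)$.

Since $\det A=1$, we have $A+2I+A^{-1}\le\det(I+A)\,I$. The change of variables $z=x+Tx$ gives
$$\int_\Omega\|\nabla\zeta\|^2dx\le\int|D\bar\zeta_\eta|^2dz\le\frac C{|\log\eta|}.\tag{13}$$

For each $\eta$ there is $\delta_*>0$ with $\operatorname{supp}\zeta\cap\{0<\delta\le\delta_*\}\subset\mathcal U$. Otherwise, compactness gives $x\in\partial K\cap\operatorname{supp}\zeta$ and $n\cdot n'\le\frac12$ with $\delta_n(x)=\delta_{n'}(x)=0$. By Lemma 4(a), $n,n'\in N(x)$. Then $x+Tx\in\mathcal E$, which is impossible.

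*Step 2 (testing).* Fix $\sigma\in(0,\frac12)$, to be chosen in terms of $d$. Let
$$\chi_0(t)=t^\sigma-\sigma\delta_*^{\sigma-1}t\quad(t\le\delta_*),\qquad\chi_0(t)=\chi_0(\delta_*)\quad(t\ge\delta_*).$$
Put $\chi(t)=\chi_0(t)g(t/\varepsilon)^2$, where $g$ is smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Below, $\chi$ and its derivatives are evaluated at $\delta$.

Multiply the inequality of Lemma 5 by $\chi\zeta^2$ and integrate by parts:
$$c\int\rho\chi\zeta^2\|\Gamma\|^2\le-\int\rho\chi'\zeta^2\langle\nabla w,\nabla\delta\rangle+C\int\rho\chi\zeta\|\nabla\zeta\|\|\Gamma\|.\tag{14}$$
The function $\rho\chi'\zeta^2$ is non-negative, Lipschitz and compactly supported in $\mathcal U$. Testing (6) against it bounds the first term on the right of (14) by $\int\rho\,\mathcal I$, where
$$\mathcal I=\zeta^2\Big(\chi''\langle F,\nabla\delta\rangle+C_0\frac{\chi'm^2}\delta\Big)+C\chi'\zeta mQ,\qquad Q=\zeta\|\Gamma\|+\|\nabla\zeta\|.$$
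The constants depend only on $d$. We have $\mathcal I=0$ unless $\varepsilon\le\delta\le\delta_*$.

For $2\varepsilon<\delta\le\delta_*$, we have $\chi''\le-\chi'/(2\delta)$ and $\delta\chi'\le\sigma\chi$. Since $\langle F,\nabla\delta\rangle\ge4C_0m^2$,
$$\mathcal I\le-C_0\frac{\chi'\zeta^2m^2}\delta+C\chi'\zeta mQ\le C'\delta\chi'Q^2\le C'\sigma\chi Q^2 .$$
For $\varepsilon\le\delta\le2\varepsilon$, we have $|\chi''|+\chi'/\delta\le C\varepsilon^{\sigma-2}$ and $(\chi')^2\le C\varepsilon^{\sigma-2}\chi$. Hence
$$\mathcal I\le\sigma\chi Q^2+C_\sigma\varepsilon^{\sigma-2}m^2 .$$

Choose $\sigma=\sigma(d)$ so small that the terms containing $\|\Gamma\|$ are absorbed by the left side of (14). As $\rho\le1$, we obtain
$$\int_{\{\delta\ge\delta_*\}}\rho\zeta^2\|\Gamma\|^2\le C\int\|\nabla\zeta\|^2+\frac{C\varepsilon^{\sigma-2}}{\chi_0(\delta_*)}\int_{\{\varepsilon\le\delta\le2\varepsilon\}}m^2 .$$

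*Step 3 (limits).* Let $\varepsilon\downarrow0$, using Lemma 8. Then let $\delta_*\downarrow0$. Finally let $\eta\downarrow0$, using (13) and Fatou's lemma. This gives $\int_\Omega\rho\|\Gamma\|^2=0$, so $D^3\phi=0$. $\square$

*Proof of Theorem 1.* Lemma 2 gives (i)$\Rightarrow$(ii), (i)$\Rightarrow$(vi) and the closed form. The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(iv) is Proposition 1.

Under (iv), Theorem 2 makes $T_{\rm OT}$ affine. Its linear part is symmetric, so Lemma 3 gives (i). Proposition 1 and Lemma 3 also give (vi)$\Rightarrow$(i).

Lemma 4(b) gives (iv)$\Rightarrow$(v). Under (v), the injective map $\mathrm{id}+T_{\rm OT}$ is a homeomorphism onto $K+L$, so it sends $\partial K$ into $\partial(K+L)$. Any normal at $x+T_{\rm OT}x$ is then a normal at both $x$ and $T_{\rm OT}x$, which is (iv). $\square$

### 4.9 Reflow keeps the obstruction

Use the linear schedule. A *rectification* of a coupling $\pi$ is the law of $(Z_0,Z_1)$, where $Z$ is any random absolutely continuous solution of $\dot Z_t=v(Z_t,t)$ with the same time marginals as $X_t$. Uniqueness of trajectories is not required; compare the weak rectified couplings of [CH26].

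**Corollary 1** (No number of reflows suffices). *Let $d\ge2$, let $K$ be strictly convex, and let $L$ be a convex body that is not a translate of a positive dilate of $K$. There is $c(K,L)>0$ with the following property. Start from any coupling of the uniform laws with support $K\times L$, and rectify it finitely many times. The support of the resulting coupling contains a point at distance at least $c(K,L)$ from the graph of $T_{\rm OT}$.*

*Proof.* Initially, $\ell_0(X_0)+\ell_1(X_1)$ has essential infimum zero for each $n$. This sum equals $2\ell_{1/2}(X_{1/2})$, so by Lemma 1 the property passes to every rectification. Hence, for every $n$, the final support contains a pair $(x,y)$ with $n\in N_K(x)\cap N_L(y)$.

A strictly convex body is not a non-trivial product, so (i) fails. By Theorem 1 there are $x_*\in\partial K$ and $n\in N_K(x_*)\setminus N_L(T_{\rm OT}x_*)$. By strict convexity, $x_*$ is the only point of $K$ with normal $n$. Every final support therefore meets the fixed compact set $\{x_*\}\times\{y\in L:n\in N_L(y)\}$, which is disjoint from the graph. $\square$

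## 5 Discussion

*One sentence: for uniform laws on convex bodies, commutation decides equality only once the flow-matching map is affine.*

For Gaussians, $T_1$ is always affine and commutation is the whole criterion. For convex bodies, condition (vi) has the same form, but affinity is now a severe restriction: by Lemma 3, the body itself must split along the eigenspaces of the map.

**Edge cases.** For $d=1$ all convex bodies are homothetic, so the maps always agree. They also agree for any two rectangular boxes with parallel edges. If $K$ is a simplex, is strictly convex, or has $C^1$ boundary, they agree only when $L$ is a homothet of $K$.

**Implications.** Condition (iii) shows that replacing the independent coupling by an entropic one never creates a new case of equality. Minibatch optimal couplings have full support, since both batches can be concentrated near any prescribed pair of points. So Corollary 1 covers them at every batch size.

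**Limits.** Proposition 1 allows non-uniform densities, but Theorem 2 uses that $\det D^2\phi$ is constant. We do not classify equality for non-uniform densities. The gap in Corollary 1 concerns supports, and it gives no lower bound on the excess transport cost.
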